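\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sw}{\mathcal{S}_w}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bb}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[Which sets are weakly efficient solution sets?]
{A characterization of the weakly efficient solution sets of vector
rational optimization problems over compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

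\begin{document}

\begin{abstract}
In this paper, we determine which sets occur as the weakly efficient
solution set of a vector optimization problem with rational objectives
over a compact semialgebraic set $\Omega\subset\R^n$. They are exactly
the nonempty closed semialgebraic subsets of $\Omega$, and each of them
is obtained with $n+2$ polynomial objectives and no auxiliary variables.
Hence every such problem, however many objectives it has, has the same
weakly efficient solutions as a polynomial problem with $n+2$ objectives
over a cube. If $n\ge2$ and $\Omega$ has interior points, then the number
$n+2$ is optimal: we construct a set that no $n+1$ rational objectives
produce. No bound on the degrees of the objectives is obtained.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The answer to a vector optimization problem is a set of compromises, and
the structure of this set is a classical subject; see, e.g., \cite{Ehr}.
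We consider the vector rational optimization problem
\begin{equation}\label{VP}
{\rm Min}_{\R^m_+}\ \Big\{f(x):=\Big(\frac{p_1(x)}{q_1(x)},\ldots,
\frac{p_m(x)}{q_m(x)}\Big)\colon x\in\Omega\Big\},\tag{VROP}
\end{equation}
where $p_i,q_i\in\R[x_1,\ldots,x_n]$. We say that $y$ {\it dominates} $x$
if $f_i(y)<f_i(x)$ for all $i$. A point of $\Omega$ is a {\it weakly
efficient solution} if no point of $\Omega$ dominates it, and
$\Sw(f,\Omega)$ denotes the set of these solutions. Our standing
assumptions are:
\begin{itemize}
\item[({\bf A1})] $\Omega\subset\R^n$ is nonempty, compact and semialgebraic;
\item[({\bf A2})] every $q_i$ is positive on $\Omega$.
\end{itemize}

Much recent work aims at the solution set as a whole. Magron, Henrion and
Lasserre \cite{MHL} approximate its image when $m=2$, and Nie and Yang
\cite{NY} study the geometry of the image for polynomial objectives. Guo
and Jiao \cite{GJ} work in the decision space. They write $\Sw(f,\Omega)$
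as the zero set of the {\it achievement function}
\[
\psi(x):=\max_{y\in\Omega}\min_{i=1,\ldots,m}[f_i(x)-f_i(y)]
\]
and approximate it by sublevel sets of single polynomials, which can then
stand in for a Pareto constraint. The set $\Sw(f,\Omega)$ is closed, and
it is semialgebraic by the Tarski--Seidenberg theorem (cf.\
\cite{Hieu18,KPT}). Under convexity much more can be said
\cite{EN,Hieu26,Ward}.

This leaves two basic questions about the object that such schemes
approximate. Without convexity, does a weakly efficient solution set have
any further structure? And does it keep becoming more complicated as
objectives are added? The aim of this paper is to answer both. Let
$\W_m(\Omega)$ be the family of all sets $\Sw(f,\Omega)$, where $f$ has
$m$ rational components satisfying ({\bf A2}). Repeating an objective
shows that $\W_m(\Omega)\subset\W_{m+1}(\Omega)$. We prove that, under
({\bf A1}),
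\begin{equation}\label{eq:all}
\W_m(\Omega)=\{\text{nonempty closed semialgebraic subsets of }\Omega\}
\quad\text{for all } m\ge n+2,
\end{equation}
and that polynomial objectives suffice here (Theorem~\ref{th:upper}). If
$n\ge2$ and $\Omega$ has interior points, we also prove that
\begin{equation}\label{eq:chain}
\W_1(\Omega)\subsetneq\W_2(\Omega)\subsetneq\cdots\subsetneq
\W_{n+1}(\Omega)\subsetneq\W_{n+2}(\Omega)
\end{equation}
(Theorem~\ref{th:lower} and Corollary~\ref{cor:chain}). The last strict
inclusion may be unexpected, since both a dimension count and Helly's
theorem suggest the threshold $n+1$. To our knowledge, \eqref{eq:all} was
not known even with an unrestricted number of objectives. The closest
result is that of Bolte, Le, Pauwels and Vaiter \cite{BLPV}, who
represent semialgebraic functions as value functions of polynomial
bilevel programs with auxiliary variables.

The difficulty in \eqref{eq:all} is that polynomials are rigid. The
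algebraic hypersurface which bounds a prescribed set $S$ may continue
into the interior of $S$, so a polynomial identity which makes solutions
stop at the boundary also holds where they must not stop. We therefore
let a small piece of $S$ dominate all of $\Omega\setminus S$ from a
distance. For the lower bound, a parity argument shows that, for a
suitable $S$, there is no room for such a mechanism with $n+1$
objectives.

Section~\ref{sec:pre} collects the tools. In Section~\ref{sec:upper} we
construct the $n+2$ objectives. In Section~\ref{sec:lower} we prove that
this number is optimal, give examples, and compare our results with
earlier ones. Section~\ref{sec:concl} concludes the paper.

\section{Preliminaries}\label{sec:pre}

Inequalities between vectors are understood componentwise. We write
$\one=(1,\ldots,1)$, $e_j$ for the coordinate vectors, $\|\cdot\|$ for
the Euclidean norm and $\bb$ for the closed unit ball. A {\it Nash} map
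is an analytic semialgebraic map. A property holds at {\it generic}
points of a semialgebraic set $A$ if it holds outside a semialgebraic
subset of dimension less than $\dim A$. We use freely the
Tarski--Seidenberg principle, semialgebraic choice, generic smoothness,
and the inequality $\dim(\cl A\setminus A)<\dim A$; see \cite{BCR}.
Regular functions and morphisms on a variety over $\R$ are required to be
defined at its complex points as well. We need three classical results.

\begin{theorem}[\L ojasiewicz inequality {\cite[Corollary 2.6.7]{BCR}}]
\label{th:loj}
Let $g,h\ge0$ be continuous semialgebraic functions on a compact
semialgebraic set, and let $g$ vanish wherever $h$ does. Then
$cg^N\le h$ for some $c>0$ and some integer $N\ge1$.
\end{theorem}

\begin{theorem}[Hironaka \cite{Hir}]\label{th:hir}
Let $K\subset\R^N$ be a compact real algebraic set with $\dim K\le s$.
There are finitely many smooth irreducible varieties $Y$ over $\R$ of
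dimension $s$, with $Y(\R)$ compact, and morphisms from them to affine
$N$-space, such that $K$ is the union of the images of the sets $Y(\R)$.
\end{theorem}

To obtain this form, resolve the irreducible components of $K$, treat
their singular loci by induction on the dimension, and multiply by
projective spaces to reach dimension $s$.

\begin{theorem}[{\cite[Theorem 9.5.7]{BCR}}]\label{th:even}
A real algebraic curve has an even number of half-branches at each of its
points.
\end{theorem}

It is convenient to regard the achievement function as a function on the
objective space. Put
\[
\Psi(z):=\max_{y\in\Omega}\min_i\,[z_i-f_i(y)],\qquad H:=\Psi^{-1}(0),
\qquad \pi(z):=(z_i-z_m)_{i<m}.
\]
Thus $\psi=\Psi\circ f$. A point $z$ lies in $H$ if and only if
$f(y)\le z$ for some $y\in\Omega$ and $f(y)<z$ for no $y\in\Omega$.

\begin{proposition}\label{prop:basic}
Let $S=\Sw(f,\Omega)$.
\begin{enumerate}[\upshape (i)]
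\item If $y\in\Omega$ and $f(y)\le z$ for some $z\in H$, then $y\in S$.
\item The map $\pi\colon H\to\R^{m-1}$ is a homeomorphism.
\item $S=\Omega\cap f^{-1}(H)$, and $S$ is nonempty, closed and
semialgebraic.
\end{enumerate}
\end{proposition}
\begin{proof}
Assertion (i) follows from the description of $H$. Assertion (ii) holds
because $\Psi$ is continuous and $\Psi(z+t\one)=\Psi(z)+t$. The formula
in (iii) is the definition of $S$. The set $H$ is closed and
semialgebraic, and $S\ne\emptyset$ by (i) and (ii).
\end{proof}

\section{Realizing a prescribed solution set}\label{sec:upper}

In this section, we prove \eqref{eq:all}. We first parametrize the points
which have to be dominated. Then we construct the objectives when the
prescribed set has the same dimension as the feasible set. Finally we
reduce the general case to this one.

\subsection{Parametrizing the dominated points}

A smooth variety seldom has polynomial charts. The next result gives
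charts which are polynomial up to an error controlled by a given
function. The shears in its proof are taken from Winkelmann \cite{Win}.

\begin{proposition}\label{prop:local}
Let $Y$ be a smooth irreducible variety over $\R$ of dimension $s\ge1$
and let $y\in Y(\R)$. Let $\rho\not\equiv0$ and $\xi_1,\ldots,\xi_n$ be
regular functions on $Y$. There are a germ of Nash diffeomorphism
$\alpha\colon(\R^s,0)\to(Y(\R),y)$, a polynomial $\tau$ and a polynomial
map $\gamma^0$ such that $(\rho\circ\alpha)/\tau$ and
$(\xi\circ\alpha-\gamma^0)/\tau$ are analytic at $0$, and the first of
these germs does not vanish at $0$.
\end{proposition}
\begin{proof}
If $\rho(y)\ne0$, take any Nash chart and $\tau=1$. So let $\rho(y)=0$.
We may assume that $Y$ is affine and that $y$ is the origin of the
ambient space. The ring $A:=\R[Y]/(\rho)$ has dimension $s-1$. Let
$z_1,\ldots,z_s$ be generic real linear forms. They are local coordinates
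of $Y$ at $y$. By Noether normalization, $A$ is finite over
$\R[z_1,\ldots,z_{s-1}]$, and $y$ is the only common complex zero of
$\rho,z_1,\ldots,z_s$. Hence $A/(z)A=\R$. By Nakayama's lemma, there is
$q\in\R[z]$ with $q(0)=1$ such that $\R[z]_q\to A_q$ is surjective. In
particular,
\begin{equation}\label{eq:rat}
\xi\equiv p(z)/q(z)\pmod{\rho}
\end{equation}
near $y$, for some polynomial map $p$. Passing to completions at the
origin, we see that the kernel of $\R[z]_q\to A_q$ generates the ideal
$(\rho)$ of $\R[[z]]$. So some polynomial $g(z)$ equals $\rho$ times a
unit of $\R[[z]]$. This unit is convergent, because $\R[[z]]$ is
faithfully flat over the ring of convergent series. We delete the
irreducible factors of $g$ which do not vanish at $0$. Then $g$ and $q$
are coprime.

It remains to remove the denominator. The set $N:=\{g=q=0\}\subset\C^s$
is empty or has codimension at least two, and $0\notin N$. For a generic
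real basis $b_1,\ldots,b_s$, the sets $N+\C b_i$ are algebraic and do not
contain $0$. Choose real polynomials $h_i$, invariant under translation
along $b_i$, with $h_i|_N=0$ and $h_i(0)=1$. The shears
$\sigma_i^t(z):=z+th_i(z)b_i$ are automorphisms of $\C^s$ fixing $N$
pointwise. Hence the real polynomial map
\[
\omega(v):=\sigma_1^{v_1}\circ\cdots\circ\sigma_s^{v_s}(0)
\]
sends $\C^s$ into $\C^s\setminus N$. Moreover, $\omega(0)=0$ and
$d\omega(0)$ is invertible. Put $\alpha:=z^{-1}\circ\omega$ and
$\tau:=g\circ\omega$. By the Nullstellensatz, there is a real polynomial
$q'$ with $q'\cdot(q\circ\omega)\equiv1\pmod\tau$. By \eqref{eq:rat}, we
can take $\gamma^0:=q'\cdot(p\circ\omega)$.
\end{proof}

\begin{proposition}\label{prop:charts}
Let $\emptyset\ne T\subset W\subset\R^n$ be compact semialgebraic sets,
$s:=\dim W\ge1$ and $U:=W\setminus T$. There are Nash maps
$\gamma_1,\ldots,\gamma_k$ from a neighborhood of $2\bb\subset\R^s$ to
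$\R^n$, and nonzero polynomials $\tau_1,\ldots,\tau_k$, such that:
\begin{enumerate}[\upshape (i)]
\item on $2\bb$ we have $\gamma_j\in\cl U$ and
$0\le\tau_j\le\min\{\frac12,\dist(\gamma_j,T)\}$;
\item $\gamma_j=\gamma_j^0+\tau_ja_j$, with $\gamma_j^0$ polynomial and
$a_j$ analytic near $2\bb$;
\item every point of $U$ equals $\gamma_j(v)$ for some $j$ and some
$v\in\bb$ with $\tau_j(v)>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The set $U$ is a finite union of sets $U'=\{p=0,\ g_1>0,\ldots,g_r>0\}$,
and it suffices to cover each of them. We may assume that $\{p=0\}$ lies
in the Zariski closure of $W$ and that $g_1=R-\|x\|^2$ with $R$ large.
Then
\[
K:=\{(x,w)\in\R^{n+r}\colon p(x)=0,\ w_i^2=g_i(x),\ i=1,\ldots,r\}
\]
is compact and $\dim K\le s$. At a point of $K$, the product
$w_1\cdots w_r$ is nonzero if and only if $x\in U'$. By
Theorem~\ref{th:loj}, some $\rho=c(w_1\cdots w_r)^{2N}$ with $c>0$
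satisfies $\rho\le\dist(x,T)$ on $K$.

Take the varieties $Y$ of Theorem~\ref{th:hir} and discard those on which
$\rho\equiv0$. The remaining ones still cover $U'$. At each $y\in Y(\R)$,
apply Proposition~\ref{prop:local} to $\rho$ and $\xi=x$, and put
$\gamma:=\xi\circ\alpha$. Rescale $v$ and multiply $\tau$ by a nonzero
constant so that all the germs are defined near $2\bb$ and
$0\le\tau\le\min\{\frac12,\rho\circ\alpha\}$ on $2\bb$. Then
$\gamma(v)\in U'$ if and only if $\tau(v)>0$. Since $\{\tau>0\}$ is dense
in $2\bb$, we get (i) and (ii). Finitely many of the sets $\alpha(\bb)$
cover the compact set $Y(\R)$, which gives (iii).
\end{proof}

\subsection{Construction of the objectives}

The objectives are built from a position $\phi\in\R^n$ and a level
$t\in\R$. On most of $W$, the pair $(\phi,t)$ is close to $(x,1)$. On $k$
small pieces of $T$, it is close to $(\gamma_j,-1+\tau_j)$. A point $y$
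will dominate $x$ when $|t(y)|<t(x)$ and the two positions nearly agree.

\begin{proposition}\label{prop:thick}
Let $T\subset W\subset\R^n$ be compact semialgebraic sets with
$\dim T=\dim W=s\ge1$. There is a polynomial map $F\colon\R^n\to\R^{n+2}$
for which no point of $W$ dominates a point of $T$, and every point of
$W\setminus T$ is dominated by a point of $T$.
\end{proposition}
\begin{proof}
If $T=W$, take $F=0$. Otherwise let $U$, $\gamma_j$, $\tau_j$ be as in
Proposition~\ref{prop:charts}. Let $Q$ be a closed ball containing $W$ in
its interior.

{\it Step 1: the polynomial $G_0$.} The union of $T\cap\cl U$ and the
sets $\gamma_j(2\bb\cap\{\tau_j=0\})$ has dimension less than $s$. Take a
nonnegative polynomial whose zero set is the Zariski closure of this
union. By Theorem~\ref{th:loj}, a positive multiple $G_0$ of a power of
it satisfies
\begin{equation}\label{eq:G0}
G_0\le1\ \text{on }Q,\qquad G_0\le\dist(\cdot,\cl U)\ \text{on }T,\qquad
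G_0\circ\gamma_j\le\tau_j\ \text{on }2\bb.
\end{equation}
As $\dim T=s$, there is a point of $T$ at which $G_0>0$ and near which
$T$ is an $s$-dimensional manifold. Choose small open balls
$B'\Subset B\Subset\inte Q$ around it such that $G_0>0$ on $\cl B$ and
$\cl B\cap\cl U=\emptyset$. Then choose open balls
$B_j\Subset B_j^+\Subset B'$, $j=1,\ldots,k$, centered at points of this
manifold, such that the sets $\cl B_j^+$ are pairwise disjoint.

{\it Step 2: placing the charts inside $T$.} We construct polynomial maps
$\lambda_j\colon\R^n\to\R^s$, one after another, such that, with
$G_j:=\tau_j\circ\lambda_j$,
\begin{enumerate}[(a)]
\item $\lambda_j(Q)\subset2\bb$ and $\lambda_j(T\cap B_j)\supset\bb$;
\item $G_j>0$ on $Q\setminus B_j$;
\item $G_j$ is congruent to a nonzero constant modulo
$G_0\cdots G_{j-1}$.
\end{enumerate}
Fix $d\in\bb$ with $\tau_j(d)>0$. There is a continuous map
$\lambda^*\colon Q\to\frac32\bb$ which equals $d$ outside a compact
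subset of $B_j$ and sends a closed $s$-disc in $T\cap B_j$
homeomorphically onto $\frac32\bb$. The product $G_0\cdots G_{j-1}$ does
not vanish on $B_j$. So, by the Weierstrass theorem, $\lambda^*$ is a
uniform limit on $Q$ of maps $d+G_0\cdots G_{j-1}L$ with $L$ polynomial.
Let $\lambda_j$ be a sufficiently close one. Then (b) and (c) hold, and
(a) follows from the Brouwer degree. Note that $0\le G_j\le\frac12$ on
$Q$ for $j\ge1$.

{\it Step 3: gluing.} Choose a smooth function $t_0\colon\R^n\to[-2,1]$
equal to $1$ outside $B$ and to $-2$ on $B'$. Choose smooth functions
$\chi_j\colon\R^n\to[0,1]$ supported in $B_j^+$ and equal to $1$ on
$B_j$. Put
\[
t^*:=t_0+\sum_{j=1}^k\chi_j(1+G_j).
\]
Let $\phi^*\colon\R^n\to\R^n$ be a smooth map equal to the identity
outside $B'$ and to $\gamma_j\circ\lambda_j$ on $B_j^+$, and let
$\Phi^*:=(\phi^*,t^*)$.

By (c), the ideals $(G_0),\ldots,(G_k)$ of $\R[x]$ are pairwise
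comaximal. The Chinese remainder theorem gives a polynomial map $\Phi^0$
with
\[
\Phi^0\equiv(x,1)\pmod{G_0},\qquad
\Phi^0\equiv(\gamma_j^0\circ\lambda_j,-1)\pmod{G_j},\quad j\ge1.
\]
The zero sets of $G_0,\ldots,G_k$ are disjoint. Near the zeros of $G_0$
we have $\Phi^*=(x,1)$. For $j\ge1$, the zeros of $G_j$ in $Q$ lie in
$B_j$, where
$\Phi^*=(\gamma_j^0\circ\lambda_j,-1)+G_j\cdot(a_j\circ\lambda_j,1)$.
Hence $(\Phi^*-\Phi^0)/(G_0\cdots G_k)$ is smooth near $Q$. Approximate
it in $C^1(Q)$ by polynomial maps. For any given $\eta\in(0,\frac14]$, we
obtain a polynomial map $\Phi=(\phi,t)$ such that, on $Q$,
\begin{equation}\label{eq:err}
\|\Phi-\Phi^*\|\le\eta\min_{0\le j\le k}G_j\qquad\text{and}\qquad
\Phi-\Phi^*\ \text{is $\eta$-Lipschitz}.
\end{equation}
In particular,
\begin{equation}\label{eq:levels}
t\le\tfrac54\ \text{on }Q,\qquad t\le-\tfrac14\ \text{on }B',\qquad
t\le-\tfrac74\ \text{on }B'\setminus\textstyle\bigcup_jB_j^+.
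\end{equation}

{\it Step 4: the objectives.} Let $\Lambda$ be a Lipschitz constant of
$t_0$. Put $\varepsilon:=1/(9n^2(\Lambda+1))$ and take
$\eta<\varepsilon/(4n^2)$ in Step 3. Define
\[
F:=\Big(\phi_1+\varepsilon t^2,\ \ldots,\ \phi_n+\varepsilon t^2,\
-\sum_{i=1}^n\phi_i+\varepsilon t^2,\ t\Big).
\]
The function $N(u):=\max\{u_1,\ldots,u_n,-\sum_iu_i\}$ satisfies
$n^{-2}\|u\|\le N(u)\le n^2\|u\|$. Writing $\delta:=t(x)^2-t(y)^2$, we
see that $y$ dominates $x$ if and only if
\begin{equation}\label{eq:dom}
|t(y)|<t(x)\qquad\text{and}\qquad N(\phi(y)-\phi(x))<\varepsilon\delta.
\end{equation}

{\it Step 5: the points of $U$ are dominated.} Let $x\in U$. Write
$x=\gamma_j(v)$ with $v\in\bb$ and $\theta:=\tau_j(v)>0$. By (a), there
is $y\in T\cap B_j$ with $\lambda_j(y)=v$. Then $\Phi^*(x)=(x,1)$ and
$\Phi^*(y)=(x,-1+\theta)$. Since $G_0(x)\le\theta=G_j(y)$, the error in
\eqref{eq:err} is at most $\eta\theta$ at both points. Thus
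$t(x)+t(y)\ge\theta/2$ and $t(x)-t(y)\ge1$. So $|t(y)|<t(x)$ and
$\delta\ge\theta/2$. Also,
$N(\phi(y)-\phi(x))\le2n^2\eta\theta<\varepsilon\theta/2$. Hence
\eqref{eq:dom} holds.

{\it Step 6: the points of $T$ are not dominated.} Suppose that
\eqref{eq:dom} holds with $x\in T$ and $y\in W$. By \eqref{eq:levels},
$x\notin B'$, both numbers $t(x)\pm t(y)$ lie in $(0,3)$, and either
$y\notin B'$ or $y\in B_j^+$ for some $j$.

If $y\notin B'$, then $\Phi^*=({\rm id},t_0)$ at both points, and
\eqref{eq:err} gives
\[
\delta\le3(\Lambda+1)\|x-y\|,\qquad
\|\phi(x)-\phi(y)\|\ge\tfrac12\|x-y\|.
\]
If $y\in B_j^+$, put $z:=\gamma_j(\lambda_j(y))\in\cl U$. By
\eqref{eq:G0} and Proposition~\ref{prop:charts}(i), both $G_0(x)$ and
$G_j(y)$ are at most $\|x-z\|$. So \eqref{eq:err} gives
$t(x)+t(y)\le\eta G_0(x)+(1+\eta)G_j(y)\le\frac32\|x-z\|$, and
\[
\delta\le\tfrac92\|x-z\|,\qquad\|\phi(x)-\phi(y)\|\ge\tfrac12\|x-z\|.
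\]
In both cases $\delta\le9(\Lambda+1)\|\phi(x)-\phi(y)\|$. Therefore
$\varepsilon\delta\le N(\phi(y)-\phi(x))$, contrary to \eqref{eq:dom}.
\end{proof}

\subsection{Sets of arbitrary dimension}

A set of lower dimension is too small to carry $n$-dimensional charts. We
handle it by a polynomial penalty, which becomes exact after a polynomial
change of variables.

\begin{theorem}\label{th:upper}
Let $S\subset\R^n$ be a nonempty compact semialgebraic set, and let
$\Omega_0\supset S$ be compact. There is a polynomial map
$f\colon\R^n\to\R^{n+2}$ such that $\Sw(f,\Omega)=S$ whenever
$S\subset\Omega\subset\Omega_0$. Consequently, \eqref{eq:all} holds for
every nonempty compact semialgebraic set $\Omega$.
\end{theorem}
\begin{proof}
Let $s:=\dim S$. If $s=0$, let every objective be
$\prod_{a\in S}\|x-a\|^2$. If $s=n$, apply Proposition~\ref{prop:thick}
to $S$ and a closed ball containing $\Omega_0$. So let $0<s<n$.

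By Noether normalization, after a linear change of coordinates there are
polynomials $g_i(x',x_i)$, $i>s$, which vanish on $S$ and are monic in
$x_i$; here $x'=(x_1,\ldots,x_s)$. Put $h:=\sum_{i>s}g_i^2$, and define a
polynomial map $u\colon\R^n\to\R^n$ by
\[
u_i(x):=x_i\quad(i\le s),\qquad
u_i(x):=\int_0^{x_i}\big(\partial_ih(x',r)\big)^2\,dr\quad(i>s).
\]
For $i>s$, the derivative $\partial_ih$ depends only on $(x',x_i)$ and
has finitely many zeros for each fixed $x'$. So $u$ is injective. Choose
$R$ so large that the compact set $K:=\{\|x'\|\le R,\ h\le R\}$ contains
$\Omega_0$, and put
\[
K^*:=\{x\in K\colon\partial_ih(x)=0\ \text{for all }i>s\}.
\]
Then $S\subset K^*$ and $\dim K^*=s$.

Given $x\in K$, move each coordinate $x_i$, $i>s$, in the direction in
which $h$ decreases, up to the first zero of $\partial_ih$. We stay in
$K$ and reach a point $x^*\in K^*$, and $h(x^*)<h(x)$ unless $x\in K^*$.
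Since $\partial_ih$ is bounded on $K$ and keeps its sign along the way,
there is a constant $C$, independent of $x$, with
\[
\|u(x)-u(x^*)\|\le C\,(h(x)-h(x^*)).
\]

Let $F$ be given by Proposition~\ref{prop:thick} for $T=u(S)$ and
$W=u(K^*)$. Let $L$ be a Lipschitz constant of $F$ on $u(K)$, and put
\[
f:=F\circ u+(CL+1)\,h\one.
\]
Then $f(x^*)\le f(x)$ for $x\in K$, and $x^*$ dominates $x$ if
$x\notin K^*$. As $h\ge0$ and $h|_S=0$, every point of $K^*\setminus S$
is dominated by a point of $S$. Hence so is every point of
$K\setminus S$. If some $y\in K$ dominated a point $x\in S$, then
\[
F(u(y^*))\le f(y^*)\le f(y)<f(x)=F(u(x)),
\]
contrary to the choice of $F$. This proves the first assertion. The
second follows from it and Proposition~\ref{prop:basic}(iii).
\end{proof}

Taking $S$ to be the solution set of a given problem, we can remove its
denominators, its constraints and its surplus objectives at once.

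\begin{corollary}\label{cor:normal}
Suppose that \eqref{VP} satisfies {\rm({\bf A1})} and {\rm({\bf A2})},
and let $\Delta$ be a closed cube containing $\Omega$. There is a
polynomial map $\tilde f\colon\R^n\to\R^{n+2}$ with
$\Sw(f,\Omega)=\Sw(\tilde f,\Omega)=\Sw(\tilde f,\Delta)$.
\end{corollary}

\begin{remark}
Only the weakly efficient solution set is preserved here. The efficient
solutions, the approximate solutions and the Pareto frontier may change.
The proof gives no bound on $\deg\tilde f$.
\end{remark}

\section{Optimality of the number of objectives}\label{sec:lower}

In this section, we assume that $\Omega$ has interior points and prove
\eqref{eq:chain}. We construct a set $S$ with two features. It has
exactly one corner of a certain kind, which forces the generic fibers of
$f$ in $S$ to have odd cardinality. Its boundary lies on one irreducible
hypersurface, which also crosses its interior. We then show that these
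features are incompatible with $n+1$ objectives.

\subsection{Corner points}

For $0\le k\le n$, consider the fields of iterated Puiseux series
\[
\K_k:=\bigcup_{N\text{ odd}}\R((t_1^{1/N}))\cdots((t_k^{1/N})),\qquad
\mathcal R:=\bigcup_{N\ge1}\R((t_1^{1/N}))\cdots((t_n^{1/N})).
\]
The field $\mathcal R$ is real closed. In it, $t_1$ is a positive
infinitesimal, and $t_{l+1}$ is positive and smaller than every power of
$t_l$. The algebraically closed field $\mathcal C:=\mathcal R(\sqrt{-1})$
is obtained from $\K_n$ by adjoining $\sqrt{-1}$ and the roots
$t_l^{1/2^r}$. Hence ${\rm Gal}(\mathcal C/\K_n)$ is a pro-$2$ group. We
extend semialgebraic sets and maps to $\mathcal R$ without changing
notation.

Let $a\in\K_k$ be bounded by a real number, and let $l\le k$. Denote by
$a^{(l)}\in\K_l$ the result of setting $t_k,\ldots,t_{l+1}$ equal to
zero, in this order. For $l\ge1$, denote by $\bar a^{(l)}$ the result of
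replacing $t_l^{1/N}$ by $-t_l^{1/N}$ in $a^{(l)}$. These operations are
ring homomorphisms, and
\begin{equation}\label{eq:sign}
a^{(l-1)}\ne0\quad\Longrightarrow\quad
a^{(l)}\ \text{and}\ \bar a^{(l)}\ \text{have the sign of}\ a^{(l-1)}.
\end{equation}
We apply them to vectors componentwise. They commute with Nash functions
defined near the real point $a^{(0)}$, since such functions are evaluated
by their Taylor series.

\begin{definition}
A bounded point $x\in\K_k^n$ is a {\it corner point of order $k$} of a
semialgebraic set $S\subset\Omega$ if $x^{(0)}\in\inte\Omega$ and
\[
x^{(l)}\in S,\qquad\bar x^{(l)}\notin S\qquad\text{for }l=1,\ldots,k.
\]
\end{definition}

For example, $(t_1,\ldots,t_n)$ is a corner point of the nonnegative
orthant. The next argument is a variant of the use of fans in real
algebra (cf.\ \cite{ABR}).

\begin{proposition}\label{prop:rank}
If $x$ is a corner point of order $k\ge1$ of $\Sw(f,\Omega)$, then
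$\R(f(x))$ has transcendence degree at least $k$ over $\R$. In
particular, $m\ge k+1$.
\end{proposition}
\begin{proof}
Setting $t_l=0$ maps $\R[f(x^{(l)})]$ onto $\R[f(x^{(l-1)})]$. If this
map were injective, then by \eqref{eq:sign} every real polynomial would
have the same sign at $f(x^{(l)})$ and at $f(\bar x^{(l)})$. But the
first point lies in the semialgebraic set $H$ and the second does not.
So the transcendence degree drops at each of the $k$ steps. Finally,
$f(x)\in H$ and $\dim H=m-1$.
\end{proof}

\subsection{The test set}\label{sec:test}

Let $n\ge2$. Take a closed ball $D\subset\inte\Omega$ and an $n$-simplex
in $\inte D$, with barycentric coordinates $\ell_0,\ldots,\ell_n$. Let
$\ell_{n+1}$ be a nonconstant affine function vanishing at the
barycenter. Map $n+2$ disjoint closed balls of $\R^{n-1}$ affinely onto
large discs in the respective hyperplanes $\{\ell_j=0\}$. Approximate
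these maps in the $C^1$ norm by a single polynomial map
\[
\zeta\colon\R^{n-1}\to\R^n.
\]
The image of the $j$th ball is then a graph over $\{\ell_j=0\}$. So its
intersection with $D$ is $Z_j:=\{x\in D\colon\beta_j(x)=0\}$, where
$\beta_j$ is Nash near $D$ and $C^1$-close to $\ell_j$. Put
\[
Z:=Z_0\cup\cdots\cup Z_{n+1},\qquad
P:=\{x\in D\colon\beta_0(x)\ge0,\ldots,\beta_n(x)\ge0\}.
\]
We take the approximation so close that the following hold. The set
$P\subset\inte D$ is a curvilinear simplex; in particular, it is the
closure of its connected interior. The hypersurface $Z_{n+1}$ meets
$\inte P$. The functions $\beta_0,\ldots,\beta_n$ have no common zero in
$D$. The functions $\beta_1,\ldots,\beta_n$ form a coordinate system on
$D$, whose origin $o$ is a vertex of $P$.

Call a pair $(i,j)$ of distinct indices in $\{0,\ldots,n\}$ {\it
admissible} if $i<j$ or $j=0$. For each admissible pair, we prolong the
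$i$th facet of $P$ across the $j$th:
\begin{equation}\label{eq:S}
S:=P\cup\bigcup_{(i,j)\text{ admissible}}
\big\{x\in Z_i\colon\beta_l(x)\ge0\ \text{for all }
l\in\{0,\ldots,n\}\setminus\{j\}\big\}.
\end{equation}
This is a compact semialgebraic subset of $\inte\Omega$, and
$S\setminus\inte P\subset Z$.

\begin{theorem}\label{th:lower}
Let $n\ge2$ and let $\Omega\subset\R^n$ be a compact semialgebraic set
with interior points. Then the set \eqref{eq:S} does not belong to
$\W_{n+1}(\Omega)$.
\end{theorem}

The proof occupies the next two subsections. There we suppose to the
contrary that $S=\Sw(f,\Omega)$, where $f$ has $n+1$ components.

\subsection{Parity of the fibers}

For $z\in\R^{n+1}$, let $\nu(z)$ be the cardinality of
$\Omega\cap f^{-1}(z)$. Since $S\subset\inte\Omega$,
Proposition~\ref{prop:basic}(i) gives
\begin{equation}\label{eq:bd}
z\notin f(\partial\Omega)\qquad\text{whenever }z\le f(x)
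\text{ for some }x\in S.
\end{equation}

\begin{proposition}\label{prop:path}
Let $z\colon[0,1]\to\R^{n+1}\setminus f(\partial\Omega)$ be a path given
by rational functions. Suppose that $\nu(z(r))$ is finite for all but
finitely many $r$. Then $\nu(z(r))$ has the same parity for all but
finitely many $r$.
\end{proposition}
\begin{proof}
Let $\Gamma$ be the real Zariski closure of the set of pairs
$(r,y)\in[0,1]\times\Omega$ with $f(y)=z(r)$ and $\nu(z(r))<\infty$. It
has dimension at most one, and its slices $\Gamma_r$ are finite. For all
$r\in[0,1]$ we have $\Gamma_r\cap\Omega\subset f^{-1}(z(r))$, and
$\Gamma_r\cap\Omega$ has $\nu(z(r))$ points whenever this number is
finite.

Fix $r_0\in(0,1)$. The points of $\Gamma_{r_0}\cap\Omega$ are interior to
$\Omega$. By compactness, for $r\ne r_0$ near $r_0$, the set
$\Gamma_r\cap\Omega$ is cut out by the half-branches of $\Gamma$ at these
points. By Theorem~\ref{th:even}, the numbers of half-branches with
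$r<r_0$ and with $r>r_0$ have the same parity.
\end{proof}

\begin{proposition}\label{prop:odd}
At generic points $x\in P$, the map $f$ has rank $n$ and $\nu(f(x))$ is
odd.
\end{proposition}
\begin{proof}
Let $x\in\K_n^n$ be the point near $o$ with $\beta_l(x)=t_l$,
$l=1,\ldots,n$. Then $x^{(l)}\in P$. At $\bar x^{(l)}$ we have
$\beta_l<0$ and $\beta_0,\ldots,\beta_{l-1}>0$, so $\bar x^{(l)}\notin S$.
Thus $x$ is a corner point of order $n$. By Proposition~\ref{prop:rank},
$f$ has generic rank $n$, and the field $L$ of rational functions on
$\R^n$ is a finite extension of $\R(f)$.

Let $E$ be the set of $y\in\mathcal C^n$ which are infinitely close to a
real point of $S$ and satisfy $f(y)=f(x)$. The coordinates of such a $y$
are algebraically independent over $\R$. So $y$ defines an embedding
$L\to\mathcal C$ which agrees on $\R(f)$ with the one defined by $x$.
Hence $E$ is finite.

{\it We claim that $E\cap\K_n^n=\{x\}$.} Let $y\in E\cap\K_n^n$. Then
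$f(y^{(l)})=f(x^{(l)})$ and $f(\bar y^{(l)})=f(\bar x^{(l)})$. By
Proposition~\ref{prop:basic}(iii), $y$ is also a corner point. As $y$
lies on no real algebraic hypersurface, $y\in S\setminus Z\subset\inte P$.
Hence $y^{(l)}\in P$ for all $l$. The sets
\[
I_l:=\{j\in\{0,\ldots,n\}\colon\beta_j(y^{(l)})>0\}
\]
satisfy $\emptyset\ne I_0\subset\cdots\subset I_n=\{0,\ldots,n\}$. At the
point $\bar y^{(l)}\in D$, the function $\beta_j$ is positive for
$j\in I_{l-1}$ by \eqref{eq:sign}, and zero for $j\notin I_l$. Since
$\bar y^{(l)}\notin P$, we have $I_l\ne I_{l-1}$. Therefore $I_0$ has one
element, $I_l\setminus I_{l-1}$ has one element $j_l$, and
$\beta_{j_l}(\bar y^{(l)})<0$. For $l<l'\le n$, we have
$\beta_{j_{l'}}(\bar y^{(l)})=0$ and $\bar y^{(l)}\notin S$. So the pair
$(j_{l'},j_l)$ is not admissible. As $n\ge2$, this gives
$0<j_1<\cdots<j_n$, that is, $j_l=l$.

It follows that $y^{(0)}=o$, that $\beta_1(y)$ is a positive
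infinitesimal, and that $\beta_{l+1}(y)$ is positive and smaller than
every power of $\beta_l(y)$. Expand a real polynomial at $o$ in powers of
$\beta_1,\ldots,\beta_n$. Its sign at $y$, and likewise at $x$, is the
sign of the first nonzero coefficient in the lexicographic order which
compares the exponents of $\beta_n$ first. So $x$ and $y$ induce the same
ordering of $L$. An embedding of an ordered field into a real closed
field has at most one order-preserving extension to an ordered algebraic
extension. Hence $y=x$, as claimed.

The pro-$2$ group ${\rm Gal}(\mathcal C/\K_n)$ acts on $E$ with exactly
one fixed point, so $E$ has odd cardinality. By conjugation, so does
$E\cap\mathcal R^n$. Because $S$ is closed and lies in $\inte\Omega$, the
latter set is the whole fiber $\Omega\cap f^{-1}(f(x))$ over $\mathcal R$.
Thus the extension to $\mathcal R$ of the semialgebraic set
$\{y\in P\colon\nu(f(y))\text{ is odd}\}$ contains $x$, which lies on no
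real algebraic hypersurface. So this set has interior points.

Finally, $\nu\circ f$ is finite and locally constant on $\inte P$ outside
some algebraic hypersurface. Join two points of $\inte P$ outside it by a
polygonal path in $\inte P$ whose vertices are also outside it. By
\eqref{eq:bd}, Proposition~\ref{prop:path} applies to the image under $f$
of each edge. Hence the parity is the same at both ends.
\end{proof}

\subsection{Proof of the lower bound}

For $J\subset\{1,\ldots,n+1\}$, let $\pi_J$ be the projection of
$\R^{n+1}$ which deletes the coordinates in $J$, and let
$\pi_j:=\pi_{\{j\}}$. We first observe that
\begin{equation}\label{eq:inj}
\left.\begin{array}{c}
x,y\in\inte P\ \text{are regular points of}\ \pi_jf,\\
\pi_jf(x)=\pi_jf(y)
\end{array}\right\}\ \Longrightarrow\ f(x)=f(y).
\end{equation}
Indeed, if $f_j(y)<f_j(x)$, then a small displacement of $y$ lowers all
the other objectives and gives a point dominating $x$.

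\begin{proposition}\label{prop:proj}
Let $\varpi$ be one of the projections $\pi,\pi_1,\ldots,\pi_{n+1}$.
\begin{enumerate}[\upshape (i)]
\item The map $\varpi f$ has generic rank $n$.
\item The boundary of $\varpi f(P)$ in $\R^n$ is contained in
$\varpi f(\partial P)$.
\item Any $n-1$ of the objectives are local coordinates on $Z$ at its
generic points.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $\pi$ this holds because $\pi$ is injective on $f(P)\subset H$.
Suppose that $\pi_jf$ has rank less than $n$ everywhere. Then $f$ maps a
neighborhood of a generic $x\in P$ onto a hypersurface which is
everywhere tangent to $e_j$. By Proposition~\ref{prop:odd},
$\nu(f(x)-re_j)$ is odd for all small $r\ge0$. It is zero for large $r$.
The set $\{\nu=\infty\}$ has dimension less than $n$, so we may assume
that $f(x)$ lies outside its Zariski closure. Then $\nu(f(x)-re_j)$ is
finite for all but finitely many $r$. In view of \eqref{eq:bd}, this
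contradicts Proposition~\ref{prop:path}.

(ii) By (i), the preimages in $S$ of a generic point of $\varpi f(P)$ lie
in $\inte P$, are regular points of $\varpi f$, and satisfy the
conclusion of Proposition~\ref{prop:odd}. By \eqref{eq:inj}, or by the
injectivity of $\pi$ on $H$, they form a single fiber of $f$. So their
number is odd. Thus the degree modulo $2$ of $\varpi f|_P$ is $1$ on a
dense subset of $\varpi f(P)$, and it is $0$ outside $\varpi f(P)$. This
degree is locally constant off $\varpi f(\partial P)$, and (ii) follows.

(iii) Let $j\ne j'$. The compact set $\pi_jf(P)$ has interior points, and
it has the same image as its boundary when one more coordinate is
deleted. By (ii), $\pi_{\{j,j'\}}f(\partial P)$ has interior points in
$\R^{n-1}$. Hence the Jacobian determinant of $\pi_{\{j,j'\}}f\circ\zeta$
is a nonzero rational function on $\R^{n-1}$. As $\zeta$ parametrizes all
of $Z$, we get (iii).
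\end{proof}

The next result is where we use that $Z$ crosses the interior of $P$.

\begin{proposition}\label{prop:open}
Each map $\pi_jf$ is a local homeomorphism at generic points of $Z$.
\end{proposition}
\begin{proof}
We may assume that $j=n+1$. Put $\xi:=(f_1,\ldots,f_{n-1})$. Fix a vector
$b$ which is transversal to $Z$ at its generic points. Near such points,
we can use $(w,r)\mapsto\zeta(w)+rb$ as a chart. By
Proposition~\ref{prop:proj}(iii), the level curve of $\xi$ through a
generic point $\zeta(w)$ is parametrized by $r$. By the implicit function
theorem, the Taylor coefficients in $r$ of $f_n$ and $f_{n+1}$ along this
curve are rational functions of $w$. They are the same rational functions
on all the pieces $Z_0,\ldots,Z_{n+1}$.

By Proposition~\ref{prop:proj}(i), $f_n$ is not constant along the curve.
So $f_n=a_0(w)+a(w)r^e(1+O(r))$, with $e\ge1$ and $a\not\equiv0$.
Replacing $r$ by $\mu:=r(1+O(r))^{1/e}$, we obtain local analytic
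coordinates $(w,\mu)$ in which $Z=\{\mu=0\}$ and
\[
\xi=\xi(\zeta(w)),\qquad f_n=a_0(w)+a(w)\mu^e,\qquad
f_{n+1}=\sum_{l\ge0}c_l(w)\mu^l.
\]
The $c_l$ are again rational functions, independent of the piece of $Z$.

Suppose that $e$ is even. Near a generic point of $Z_{n+1}\cap\inte P$,
apply \eqref{eq:inj} to the points $(w,\mu)$ and $(w,-\mu)$ with
$\mu\ne0$. We get $c_l\equiv0$ for all odd $l$. Hence
$f(w,\mu)=f(w,-\mu)$ also near a generic point of a facet of $P$. But
there exactly one of these two points belongs to $S$, which contradicts
Proposition~\ref{prop:basic}(iii). So $e$ is odd, and the assertion
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Proposition~\ref{prop:basic}(i), every $z\in H\setminus f(S)$ can be
written as $z=c+v$ with $c\in f(S)$, $v\ge0$ and $v\ne0$. Let $H_J$ be
the set of $z\in H\setminus f(S)$ which have such a representation with
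$\{i\colon v_i>0\}=J$. Only nonempty proper subsets $J$ occur.

The set $\pi_J(H_J)$ has no interior points. Otherwise, on some open set
of values $w=\pi_J(z)$, we could choose $z(w)$ and $c(w)$ continuously.
Then $c(w-r\one)<z(w)$ for small $r>0$, contrary to $z(w)\in H$.
Therefore, if $|J|\ge2$, some nonzero polynomial $R_J$ in at most $n-1$
of the coordinates vanishes on $H_J$. By
Proposition~\ref{prop:proj}(iii), $R_J\circ f\ne0$ at generic points of
$Z$.

The compact set $\pi f(P)\subset\R^n$ has interior points, so its
boundary has dimension $n-1$. By Proposition~\ref{prop:proj}(ii), we can
choose $x\in\partial P$ such that $\pi f(x)$ lies on this boundary and
$R_J(f(x))\ne0$ for all $J$ with $|J|\ge2$. By
Proposition~\ref{prop:basic}(ii), every neighborhood of $f(x)$ meets
$H\setminus f(P)$ in a set of dimension $n$. A small neighborhood misses
all $H_J$ with $|J|\ge2$, and $\dim f(S\setminus P)<n$. Hence
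$\dim H_{\{j\}}=n$ for some $j$.

For $z\in H_{\{j\}}$, let $c$ be the point of $f(S)\cap(z-\R_+e_j)$
nearest to $z$. The segment $(c,z]$ lies in $H\setminus f(S)$, so
$\pi(c)$ is not an interior point of $\pi f(P)$. If $c\in f(P)$, then
$c\in f(\partial P)$, by Proposition~\ref{prop:proj}(ii) and the
injectivity of $\pi$ on $H$. Otherwise $c\in f(S\setminus P)$. In both
cases $c\in f(S\cap Z)$. So the image under $\pi_jf$ of
\[
Y:=\{y\in S\cap Z\colon f(y)+re_j\in H\ \text{for some }r>0\}
\]
contains $\pi_j(H_{\{j\}})$. Hence $\dim Y=n-1$.

By Proposition~\ref{prop:open}, $\pi_jf$ is a local homeomorphism at some
$y\in Y$. Let $r>0$ satisfy $f(y)+re_j\in H$. Then there is $y'\in\Omega$
near $y$ with $\pi_jf(y')<\pi_jf(y)$ and $f_j(y')<f_j(y)+r$. That is,
$f(y')<f(y)+re_j$, which contradicts the definition of $H$.
\end{proof}

\subsection{Examples}

\begin{example}\label{ex:corner}
Assume that $0\in\inte\Omega$, and let $1\le k\le n$. Following the
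pattern of \cite[Example 4.1]{GJ}, consider the $k+1$ objectives
\[
f=(-x_1,\ldots,-x_k,\ x_1^2+\cdots+x_k^2).
\]
A point with $x_1,\ldots,x_k\ge0$ is not dominated, since raising these
coordinates raises the last objective. A point near $0$ with $x_i<0$ for
some $i\le k$ is dominated: replace $x_i$ by $0$ and raise the other
coordinates slightly. Hence $(t_1,\ldots,t_k,0,\ldots,0)$ is a corner
point of order $k$ of $\Sw(f,\Omega)$. By Proposition~\ref{prop:rank},
this set does not belong to $\W_k(\Omega)$.\qed
\end{example}

Together with Theorems~\ref{th:upper} and~\ref{th:lower}, this example
gives the following.

\begin{corollary}\label{cor:chain}
Let $n\ge2$ and let $\Omega\subset\R^n$ be a compact semialgebraic set
with interior points. Then $\W_m(\Omega)\ne\W_{m+1}(\Omega)$ if and only
if $m\le n+1$. The same holds if only polynomial objectives are allowed.
\end{corollary}

\begin{example}
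For $n=2$, the set \eqref{eq:S} is a curvilinear triangle together with
five of the six prolongations of its sides. The three sides lie on one
irreducible curve, which also passes through the interior of the
triangle. Four polynomial objectives produce this set, and no three
rational objectives do.\qed
\end{example}

\begin{example}
The hypothesis $n\ge2$ is needed. A nonempty compact semialgebraic set
$S\subset\R$ equals $\{g\le0\}$ for a polynomial $g$ with simple zeros at
the endpoints of its intervals and double zeros at its isolated points.
For $f=(g,g^2)$, every point with $g>0$ is dominated by a zero of $g$,
and no point with $g\le0$ is dominated. So two objectives suffice when
$n=1$.\qed
\end{example}

\subsection{Comparisons with existing results}

For convex problems, Helly's theorem shows that each weakly efficient
solution is already weakly efficient for some $n+1$ of the objectives;
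see \cite{Ward,EN}. The subfamily depends on the solution.
Corollary~\ref{cor:normal} needs no convexity and gives one family for
the whole solution set, but this family consists of new functions.

The theorems of Br\"ocker and Scheiderer bound, in terms of $n$ alone,
the number of inequalities needed to describe a basic semialgebraic set
(see \cite{ABR,BCR}). Theorems~\ref{th:upper} and~\ref{th:lower} are an
analogue for descriptions by weak efficiency, and they also cover sets
which are not basic.

The representation of semialgebraic functions in \cite{BLPV} introduces
lower-level variables. Here the dimension is fixed, and the dominating
points have to be found inside the prescribed set. Gebken and Peitz
\cite{GP} study an inverse problem in a fixed dimension, fitting
objectives whose Pareto critical set contains given data. We require
equality of sets and global optimality. Approximation by polynomials
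under interpolation conditions, as in Proposition~\ref{prop:thick}, is
also used by Fernando and Ueno \cite{FU} to construct polynomial images
of balls.

Finally, consider the scheme of \cite{GJ}. By Theorem~\ref{th:upper}, its
targets are all the nonempty compact semialgebraic sets, and every such
set can be imposed as a Pareto constraint. This is already so for
polynomial problems with $n+2$ objectives over a cube. Any further
regularity of $\Sw(f,\Omega)$ must therefore come from additional
assumptions on the data.

\section{Conclusions}\label{sec:concl}

In this paper, we have shown that the weakly efficient solution sets of
\eqref{VP} over a compact semialgebraic set in $\R^n$ are exactly its
nonempty closed semialgebraic subsets. Each of them is produced by $n+2$
polynomial objectives. When $n\ge2$ and the feasible set has interior
points, $n+1$ rational objectives are not enough. We have not bounded the
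degrees of the objectives, and we have not treated efficient solutions or
unbounded feasible sets.

\begin{thebibliography}{99}

\bibitem{ABR} C. Andradas, L. Br\"ocker and J. M. Ruiz,
{\it Constructible Sets in Real Geometry}, Springer, 1996.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy,
{\it Real Algebraic Geometry}, Springer, 1998.

\bibitem{BLPV} J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter,
Geometric and computational hardness of bilevel programming,
arXiv:2407.12372.

\bibitem{Ehr} M. Ehrgott, {\it Multicriteria Optimization}, 2nd ed.,
Springer, 2005.

\bibitem{EN} M. Ehrgott and S. Nickel, On the number of criteria needed
to decide Pareto optimality, {\it Math. Methods Oper. Res.} 55 (2002),
329--345.

\bibitem{FU} J. F. Fernando and C. Ueno, On polynomial images of a closed
ball, {\it J. Math. Soc. Japan} 75 (2023).

\bibitem{GP} B. Gebken and S. Peitz, Inverse multiobjective optimization:
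inferring decision criteria from data, {\it J. Global Optim.} 80 (2021).

\bibitem{GJ} F. Guo and L. Jiao, A new scheme for approximating the
weakly efficient solution set of vector rational optimization problems,
arXiv:2205.12863.

\bibitem{Hieu18} V. T. Hieu, An application of the Tarski--Seidenberg
theorem with quantifiers to vector variational inequalities,
arXiv:1803.00201.

\bibitem{Hieu26} V. T. Hieu, A connectedness result for convex polynomial
multi-objective optimization without boundedness, arXiv:2610.01029.

\bibitem{Hir} H. Hironaka, Resolution of singularities of an algebraic
variety over a field of characteristic zero I, II, {\it Ann. of Math.} 79
(1964), 109--326.

\bibitem{KPT} D. S. Kim, T.-S. Pham and N. V. Tuyen, On the existence of
Pareto solutions for polynomial vector optimization problems,
arXiv:1611.07108.

\bibitem{MHL} V. Magron, D. Henrion and J. B. Lasserre, Approximating
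Pareto curves using semidefinite relaxations, arXiv:1404.4772.

\bibitem{NY} J. Nie and Z. Yang, The multi-objective polynomial
optimization, arXiv:2108.04336.

\bibitem{Ward} J. Ward, Structure of efficient sets for convex
objectives, {\it Math. Oper. Res.} 14 (1989), 249--257.

\bibitem{Win} J. Winkelmann, On automorphisms of complements of analytic
subsets in $\C^n$, {\it Math. Z.} 204 (1990), 117--127.

\end{thebibliography}

\end{document}
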